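\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\icr}{\mu_{\rm icr}}
\newcommand{\rs}{\mu_{\rm rs}}
\newcommand{\opt}{{\rm opt}_\theta}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Approximation for Noise-Tolerant Feature Selection\\ Outsourced with Fully Homomorphic Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency-based feature selection looks for a small set of features that determines the class of all but a tolerated number of samples. Existing methods for encrypted data tolerate no noise, examine the features one at a time, and give no approximation guarantee. We determine the best guarantee that an efficient method can give, and we attain it with fully outsourced computation. Suppose that $s$ of the $k$ features leave at most $\theta$ inconsistencies among $n$ samples, counted by either the inconsistency rate or the rough set measure. For fixed $\beta>1$, let $\alpha(\beta)=\max\{2,\beta/(\beta-1)\}$. We construct a randomized Boolean circuit of size $kn\log^{O(1)}(kn)$ and depth $\log^{O(1)}(kn)$ that selects at most $(\alpha(\beta)+\varepsilon)s\ln n$ features leaving at most $\beta\theta$ inconsistencies. It accepts multi-valued features and any number of classes. We also prove that the ratio $(\alpha(\beta)-\varepsilon)\ln n$ is NP-hard to achieve for every $\beta>1$, even on binary plaintext data. The trade-off between the number of features and the number of errors is therefore determined exactly, and it has a transition at $\beta=2$.
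\end{abstract}

\section{Introduction}

A set of features is \emph{consistent} if samples that agree on it have the same class. Searching for a small consistent set is a classical way to simplify a learning problem~\cite{AD94,DL03}, and it detects features that are informative only in combination. Real data are rarely free of noise, however. In a table of patient records, a few wrong diagnoses can force many irrelevant tests into every consistent set. One therefore fixes a tolerance and asks for few features whose inconsistency stays within it~\cite{LS96,DL03,Shin17}.

When such a table is confidential, fully homomorphic encryption (FHE)~\cite{Gentry09} lets its owner hand the search to an untrusted analyst. The computation is \emph{fully outsourced} if the owner sends the encrypted table, receives the encrypted answer, and does nothing in between. Wakiyama, I and Sakamoto~\cite{WIS25} gave the first such protocol for consistency-based selection. Since finding a smallest consistent set is NP-hard, they simulate the backward elimination algorithm CWC~\cite{Shin11}. This takes $O(kn\log^3n)$ operations for $k$ features and $n$ samples.

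That protocol inherits three limitations from CWC. Its output is minimal, but may be $n-1$ times larger than the optimum. It demands exact consistency. Finally, each decision depends on the previous one, so the circuit has depth $\Omega(k)$. This leaves a basic question: how close to the optimum can outsourced feature selection come on noisy data, at a cost nearly linear in the size of the table?

We answer this question for two standard measures, the inconsistency rate and the rough set measure. If the output may exceed the tolerance by a factor $\beta>1$, then the best approximation ratio for the number of features is $\alpha(\beta)\ln n$, up to an arbitrarily small change in the constant, where
\[
\alpha(\beta)=\max\Bigl\{2,\ \frac{\beta}{\beta-1}\Bigr\}.
\]
For example, allowing $10\%$ more errors gives the ratio $11\ln n$, allowing twice as many gives $2\ln n$, and allowing still more gives no further gain. A better ratio is NP-hard even when the analyst sees the data. The optimal ratio is achieved under encryption, with nearly linear work and polylogarithmic depth.

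\section{Related Works and Our Contributions}

With tolerance zero, feature selection is a set cover problem on pairs of samples, and the greedy algorithm has ratio $2\ln n$~\cite{AD94,Dev22}. The standard reduction from set cover shows that $(1-\varepsilon)\ln n$ is NP-hard~\cite{DS14,Dev22}. When all pairs must be separated, Berman, DasGupta and Kao~\cite{BDK05} obtain $1+\ln n$ from an entropy potential. Set cover can be approximated in parallel~\cite{BRS94}, but writing down the pairs takes $\Theta(kn^2)$ bits. The two-party protocol of Ono et al.~\cite{Ono22} pays this cost, and~\cite{WIS25} avoids it by sorting the samples.

With a positive tolerance, the problem is no longer an ordinary set cover problem. NP-hardness is known for several measures~\cite{Slezak02,PR20}, and maximizing mutual information is hard to approximate under the exponential time hypothesis~\cite{Chen21}. The closest positive results concern chance-constrained covering. Swamy~\cite{Swamy11} and Xie and Ahmed~\cite{XA20} scale a fractional solution, losing a factor $\beta$ in the risk and a factor $\beta/(\beta-1)$ in the cost. For the rough set measure, this technique gives ratio about $\frac{2\beta}{\beta-1}\ln n$ from a linear program with $\Theta(n^2)$ constraints.

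Table~\ref{tab:compare} compares these methods with ours. Theorem~\ref{thm:upper} gives the circuit and Theorem~\ref{thm:lower} gives the matching hardness. The hardness proof also shows that the scaling trade-off is optimal for chance-constrained set cover.

\begin{table}[ht]
\centering\small
\caption{Guarantees for consistency-based feature selection. The tolerance is $\theta$.}\label{tab:compare}
\begin{tabular}{lcccc}
\hline
\textbf{Algorithm}&$\theta$&\textbf{Ratio}&\textbf{Time}&\textbf{Outsourced}\\\hline
Greedy~\cite{AD94,Dev22}&$0$&$2\ln n$&polynomial&no\\
Scaling~\cite{Swamy11} (rough set)&any&$\frac{2\beta}{\beta-1}\ln n$&polynomial&no\\
Ono et al.~\cite{Ono22}&$0$&none&$O(kn^2)$&partially\\
Wakiyama et al.~\cite{WIS25}&$0$&none&$O(kn\log^3n)$&fully, depth $\Omega(k)$\\
Theorem~\ref{thm:upper}&any&$(\alpha(\beta)+\varepsilon)\ln n$&$kn\log^{O(1)}(kn)$&fully, polylog depth\\
Theorem~\ref{thm:lower}&input&$(\alpha(\beta)-\varepsilon)\ln n$&NP-hard&--\\\hline
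\end{tabular}
\end{table}

The algorithm follows the round-or-cut principle~\cite{CFLP00}, with multiplicative weights~\cite{AHK12} in place of the ellipsoid method. It also uses the random-order sampling of parallel submodular optimization~\cite{BRS19}. Its main new ingredient is a weighting of the unseparated pairs that can be evaluated by sorting. This weighting gives a lower bound on the inconsistency of every other feature set, and it controls a potential in the spirit of~\cite{BDK05}.

The hardness proof builds on the set cover reductions of Feige~\cite{Feige98} and Moshkovitz~\cite{Mos15}. We restrict each of their gadgets to a random subset of the labels. An honest solution then succeeds on a fixed fraction of the gadgets, while a dishonest one fails on almost all of them.

\section{Preliminaries}

\subsection{Consistency-Based Feature Selection}

A dataset $(D,F,C)$ has rows $D=\{1,\dots,n\}$, a set $F$ of $k$ features, and a class variable $C$. The values $f(i)$ and $C(i)$ are symbols of $O(\log n)$ bits. A set $S\subseteq F$ \emph{separates} rows $i$ and $j$ if $f(i)\ne f(j)$ for some $f\in S$. The maximal sets of rows that agree on $S$ are the \emph{cells} of $S$. A cell is \emph{mixed} if it contains at least two classes. We study the measures
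\[
\icr(S)=\sum_{\text{cells }Q}\Bigl(|Q|-\max_c|\{i\in Q:C(i)=c\}|\Bigr),
\qquad
\rs(S)=\sum_{\text{mixed cells }Q}|Q|.
\]
The first is $n$ times the inconsistency rate~\cite{LS96,DL03}. It equals the number of training errors of the best classifier that reads only $S$. The second is the size of the boundary region in rough set theory~\cite{Pawlak91}. We write $\mu$ for either measure.

A \emph{conflict} is an ordered pair $(i,j)$ with $C(i)\ne C(j)$. Its \emph{owners} are $i$ and $j$ in the case of $\icr$, and $i$ alone in the case of $\rs$. In both cases,
\begin{equation}\label{eq:cover}
\mu(S)=\min\{|Z|:\ Z\subseteq D\text{ contains an owner of every conflict not separated by }S\}.
\end{equation}
Indeed, for $\icr$ the set $Z$ must leave at most one class in each cell, and for $\rs$ it must contain every mixed cell. In particular, adding features never increases $\mu$.

Given an integer tolerance $\theta$ with $\mu(F)\le\theta\le n$, let
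\[
\opt=\min\{|S|:\mu(S)\le\theta\}.
\]
The case $\theta=0$ is the binary consistency used in~\cite{WIS25}. Backward elimination can be far from $\opt$ already in this case. Take a zero row of class $0$, the $n-1$ unit vectors of class $1$, and one further feature equal to the class. If that feature is examined first, it is discarded and the other $n-1$ are all kept.

We write $\log$ for $\log_2$, $L=\lceil\log(kn)\rceil$, and $H(m)=\sum_{j=1}^m1/j$, with $H(0)=0$.

\subsection{Computation on FHE}

An FHE scheme such as TFHE~\cite{TFHE} evaluates XOR and AND on encrypted bits. A fully outsourced algorithm is therefore a Boolean circuit of bounded fan-in. A \emph{leveled} scheme~\cite{BGV12} evaluates a circuit without bootstrapping, at a cost per gate that is polynomial in the depth and the security parameter.

Our circuit is randomized. The analyst draws its random choices in the clear, independently of the data. Subsets of $F$ and $D$ are stored as indicator vectors. A conditional statement is evaluated by computing both branches and selecting one. An early exit from a loop is implemented by a flag that freezes the state. We use the standard fact that addition, multiplication, division and comparison of integers have circuits of polynomial size and polylogarithmic depth.

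\section{Method}

Fix $\beta>1$ and $\varepsilon>0$. Since $\alpha$ is continuous, and constant for $\beta\ge2$, we may assume that $\beta$ is rational and at most $2$. Let $\eta\le1/10$ be the reciprocal of an integer, and put
\[
p=1-\frac1{(1-2\eta)\beta},\qquad \xi=p-4\eta,\qquad
\Lambda=\Bigl\lceil\frac{(1+\eta)\ln n}{\xi}\Bigr\rceil .
\]
As $\eta\to0$, we have $\xi\to1/\alpha(\beta)$. We fix $\eta$ so small that
\begin{equation}\label{eq:eta}
\xi>0\qquad\text{and}\qquad(1+\eta)^3/\xi<\alpha(\beta)+\varepsilon .
\end{equation}
Note that $p<1/2$. Throughout this section, $n$ exceeds a constant depending only on $\beta$ and $\varepsilon$.

\subsection{Sorting and Counting on FHE}

As in~\cite{WIS25}, we group rows with a sorting network. All quantities that involve pairs of rows will be computed by the following lemma.

\begin{lemma}\label{lem:sum}
Suppose that each of $n$ records consists of a group key, an order key and an integer value, with $m$ bits in total. A circuit of size $nm\log^{O(1)}(nm)$ and depth $\log^{O(1)}(nm)$ computes three sums for every record: the total value of the records in its group whose order key is smaller than, equal to, and larger than its own.
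\end{lemma}
\begin{proof}
Attach its index to each record and sort by the two keys with Batcher's network~\cite{Batcher68}. Comparing neighbors identifies the runs with equal group key and the runs with both keys equal. Compute prefix and suffix sums within both kinds of runs by parallel prefix circuits~\cite{LF80}. The three sums follow by additions and subtractions. Finally, sort by index.
\end{proof}

For instance, mask every row by the indicator vector of $S$, and use the masked rows as order keys, with a single group and all values $1$. The number of smaller keys is then an $O(\log n)$-bit \emph{label} of the cell of each row.

\subsection{A Naive Algorithm by Linear Programming}

Suppose that $s\ge\opt$. For a nonnegative vector $x$ indexed by $F$, the \emph{length} $x(e)$ of a conflict $e$ is the sum of $x_f$ over the features that separate $e$. By~\eqref{eq:cover}, the following system has a nonnegative solution:
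\[
\sum_fx_f\le s,\qquad\sum_iy_i\le\theta,\qquad
x(e)+\sum_{i\text{ owns }e}y_i\ge1\quad\text{for every conflict }e .
\]
For $\rs$, one can give up the rows with $y_i\ge1/\beta$. The remaining conflicts have length at least $1-1/\beta$, so about $\frac{2\beta}{\beta-1}s\ln n$ features sampled from $x$ separate them all.

This approach has three defects. The system has quadratic size. It is too weak for $\icr$ with many classes, because $y_i=1/2$ satisfies all constraints of a cell in which nearly every row is an error. The union bound over $n^2$ conflicts is also wasteful, since only the few rows with large $y_i$ can own short conflicts.

We begin with the last defect. The procedure $\textsc{Sample}(x)$ draws independent uniform numbers $r_f\in\{0,\dots,k-1\}$ and returns $\{f:r_f<k\Lambda x_f\}$.

\begin{lemma}\label{lem:sample}
Let $x\ge0$ satisfy $\sum_fx_f=s\ge1$, and let $M\subseteq D$ satisfy $|M|\le\theta/\eta$. With probability at least $3/4$, the set $S_0=\textsc{Sample}(x)$ has the following properties.
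\begin{enumerate}
\item[(a)] $|S_0|\le(1+\eta)\Lambda s$.
\item[(b)] Every conflict not separated by $S_0$ has length at most $2\xi$.
\item[(c)] At most $\eta\theta$ conflicts not separated by $S_0$ have both an owner in $M$ and length more than $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Feature $f$ is chosen with probability between $\min\{1,\Lambda x_f\}$ and $\Lambda x_f+1/k$. Thus the mean and the variance of $|S_0|$ are at most $\Lambda s+1$. By Chebyshev's inequality, (a) fails with probability $O(1/\ln n)$.

A conflict $e$ remains unseparated with probability at most $\exp(-\Lambda x(e))$. Hence (b) fails with probability at most $n^2\cdot n^{-2(1+\eta)}$.

Property (c) is trivial if $\theta=0$. Otherwise, at most $2n\theta/\eta$ conflicts have an owner in $M$, and each of those longer than $\xi$ remains unseparated with probability at most $n^{-1-\eta}$. By Markov's inequality, (c) fails with probability at most $2n^{-\eta}/\eta^2$. All three bounds tend to zero.
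\end{proof}

\subsection{Weighting the Conflicts}

Our algorithm never writes down the linear program. It samples from a tentative $x$ and, if the sample has too many inconsistencies, derives a violated inequality from them. The following weights provide that inequality.

Fix $S\subseteq F$. In each cell of $S$, order the classes by decreasing number of rows, breaking ties by the class symbol. The \emph{partners} of row $i$ form a subset $P_i(S)$ of its cell. For $\icr$, they are the rows whose class precedes that of $i$. For $\rs$, they are the rows whose class differs from that of $i$. In both cases, exactly $\mu(S)$ rows have a partner. For example, under $\icr$, in a cell with classes of sizes $3,2,1$, the rows of these classes have $0,3,5$ partners, respectively.

Let $K=n/\eta$ and define
\[
w^S(i,j)=\begin{cases}\dfrac1K\Bigl\lfloor\dfrac K{|P_i(S)|}\Bigr\rfloor&\text{if }j\in P_i(S),\\[2mm]0&\text{otherwise,}\end{cases}
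\qquad\qquad
\Psi(S)=\sum_{i\in D}H(|P_i(S)|).
\]
The rounding only serves to keep the numbers short. Clearly $\mu(S)\le\Psi(S)\le H(n)\mu(S)$.

For a weighting $w$ of the conflicts, let $|w|$ be the total weight. Let $w[f]$ be the weight separated by feature $f$, and $w[i]$ the weight owned by row $i$. Let $w/S'$ be obtained from $w$ by setting the weight of every conflict separated by $S'$ to zero.

\begin{lemma}\label{lem:weight}
For every $S\subseteq F$, the following statements hold.
\begin{enumerate}
\item[(a)] $(1-\eta)\mu(S)\le|w^S|\le\mu(S)$. Every weight is at most $1$, and $w^S[i]\le1+H(n)$ for every row $i$.
\item[(b)] $|w^S/S^*|\le\mu(S^*)$ for every $S^*\subseteq F$.
\item[(c)] $\Psi(S')\le\Psi(S)-\bigl(|w^S|-|w^S/S'|\bigr)$ for every $S'\supseteq S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $P_i=P_i(S)$. For a cell under consideration, let $a_1\ge a_2\ge\cdots$ be the sizes of its classes.

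(a) For $j\in P_i$, the weight of $(i,j)$ lies between $(1-\eta)/|P_i|$ and $1/|P_i|$. This gives the bounds on $|w^S|$ and shows that the weight leaving a row is at most $1$. For $\icr$, we must also count the weight entering a row. The rows of the $c$-th class, $c\ge2$, send it at most $a_c/(a_1+\dots+a_{c-1})\le1/(c-1)$. The total is at most $H(n)$.

(b) For $\rs$, a row with a partner not separated from it by $S^*$ lies in a mixed cell of $S^*$. Each such row contributes at most $1$.

For $\icr$, let $Z^*$ attain the minimum in~\eqref{eq:cover} for $S^*$. Arrange each cell of $S$ as a left-justified diagram whose $c$-th line lists the $c$-th class in an independent, uniformly random order. Each row $i$ on a line $c\ge2$ picks a line $c'<c$ with probability proportional to $a_{c'}$. Its \emph{parent} is the entry of line $c'$ in the column of $i$, which exists because $a_{c'}\ge a_c$. The parent is uniformly distributed in $P_i$.

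The parent edges form a tree on each column, and the entries of a column have distinct classes. Keep only the edges not separated by $S^*$. A component with $r$ edges then consists of $r+1$ rows of distinct classes in one cell of $S^*$. At least $r$ of these rows belong to $Z^*$. Hence at most $|Z^*|$ edges are kept, over all cells together. The expected number of kept edges is at least $|w^S/S^*|$, which proves (b).

(c) Let $P_i'$ consist of the members of $P_i$ that $S'$ does not separate from $i$. If $P_i\ne\emptyset$, then $H(|P_i|)-H(|P_i'|)\ge|P_i\setminus P_i'|/|P_i|$. It therefore suffices to show that $\Psi(S')\le\sum_iH(|P_i'|)$. For $\rs$, this is an equality.

For $\icr$, the sets $P_i'$ are the partner sets obtained when each cell of $S'$ keeps the class order inherited from $S$. We show that the decreasing order minimizes the sum. Consider adjacent classes of sizes $a\ge a'\ge1$, preceded by $r$ rows. With the larger class first, they contribute
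\[
(a+a')H(r)+aa'\cdot\frac{H(r+a)-H(r)}{a}.
\]
In the other order, $a$ and $a'$ exchange roles. The last fraction is nonincreasing in $a$, so placing the larger class first does not increase the sum. Repeated exchanges prove the claim.
\end{proof}

By Lemma~\ref{lem:weight}(b), an optimal set separates all but $\theta$ of the weight of $w^S$. This is a linear inequality in its indicator vector. For multiplicative weights to converge quickly, no feature should separate much more than a $1/s$ fraction of the weight. Algorithm~\ref{alg:flatten} enforces this by adding a few features to $S$. Its parameters are
\[
R_2=\lceil4H(n)\ln n/\eta\rceil+1,\qquad R_1=\lceil\log(4kR_2)\rceil,\qquad\rho=3R_1R_2=O(L^3).
\]

\begin{algorithm}[ht]
\caption{$\textsc{Flatten}(S,s)$}\label{alg:flatten}
\begin{algorithmic}[1]
\FOR{$R_2$ phases}
\STATE $w\leftarrow w^S$ and $W\leftarrow|w|$;
\FOR{$R_1$ steps}
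\STATE call a feature $f$ \emph{heavy} if $s\,w[f]>\rho W$;
\STATE add to $S$ the first $\lfloor3s/\rho\rfloor$ heavy features in a fresh random order of $F$ (all, if there are fewer);
\STATE $w\leftarrow w/S$;
\ENDFOR
\STATE \textbf{if} $|w|\ge(1-\eta)W$ \textbf{then return} $(S,w)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:flatten}
Algorithm~\ref{alg:flatten} always returns, and it adds at most $s$ features. Its output satisfies $w=w^{S_1}/S$ for some $S_1\subseteq S$, and $|w|\ge(1-2\eta)\mu(S)$. With probability at least $3/4$, it also satisfies $s\,w[f]\le2\rho|w|$ for every $f$.
\end{lemma}
\begin{proof}
Let $S_1$ be the set at the start of a phase. If the phase does not return, then by Lemma~\ref{lem:weight} it lowers $\Psi$ by more than
\[
\eta W\ge\eta(1-\eta)\mu(S_1)\ge\frac{\eta}{2H(n)}\Psi(S_1).
\]
Initially $\Psi\le n^2$. After $R_2-1$ such phases we have $\Psi<1$, hence $\mu(S)=0$, and the next phase returns. In the returning phase, $|w|\ge(1-\eta)^2\mu(S_1)\ge(1-2\eta)\mu(S)$. At most $R_1R_2\cdot3s/\rho=s$ features are added.

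We next show that each step at least halves the number of heavy features in expectation. Let $\mathcal H\neq\emptyset$ be the heavy set at the start of the step. Since $w[f]\le W$, we have $s>\rho$, and so $m=\lfloor3s/\rho\rfloor\ge2s/\rho$. If $|\mathcal H|\le m$, no heavy feature remains.

Otherwise, imagine adding the $m$ features one at a time, and let $\mathcal H_j$ be the heavy set after $j$ additions. These sets decrease with $j$. The $(j+1)$-st feature is uniform among the unchosen members of $\mathcal H$, which include $\mathcal H_j$. It therefore belongs to $\mathcal H_j$ with probability at least $\E|\mathcal H_m|/|\mathcal H|$. Whenever this happens, it removes weight more than $\rho W/s$, so it happens at most $s/\rho$ times. Thus $m\,\E|\mathcal H_m|/|\mathcal H|\le s/\rho$, which gives $\E|\mathcal H_m|\le|\mathcal H|/2$.

Consequently, the probability that some phase ends with a heavy feature is at most $R_2k2^{-R_1}\le1/4$. If none does, the output satisfies $s\,w[f]\le\rho W\le2\rho|w|$.
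\end{proof}

\subsection{Improved Private Feature Selection}

Algorithm~\ref{alg:main} tries a geometric sequence of guesses $s$ for $\opt$. For each guess it maintains fractional vectors $x$ on the features and $y$ on the rows. When a sample fails, it forms a \emph{cut} $(g,h,b)$, which stands for the inequality $\sum_fg_fx_f+\sum_ih_iy_i\ge b$.

There are two kinds of cuts. If a noticeable part of the weight is owned only by rows with small $y_i$, the cut requires those conflicts to be covered. Otherwise, almost all of the weight is owned by a few rows. Lemma~\ref{lem:sample}(c) then shows that the conflicts are especially short, and the cut comes from Lemma~\ref{lem:weight}(b). These two cases account for the two terms of $\alpha(\beta)$.

For a confidence parameter $\lambda\ge1$, put
\[
B=2\rho/\eta,\qquad J=BL/\eta^2,\qquad T=8(J+\lambda).
\]
We call a cut \emph{usable} if
\begin{equation}\label{eq:usable}
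\sum_fg_fx_f+\sum_ih_iy_i\le b-2\eta,\qquad
\max_f\,sg_f\le B,\qquad\max_i\,\theta h_i\le B .
\end{equation}

\begin{algorithm}[ht]
\caption{Noise-tolerant feature selection for ciphertexts}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Encrypted $(D,F,C)$ and $\theta$, with $\mu(F)\le\theta\le n$;
\ENSURE A set $S\subseteq F$ with $\mu(S)\le\beta\theta$;
\STATE record $F$, and also record $\emptyset$ if $\mu(\emptyset)\le\theta$;
\FOR{each $s\in\{\min(k,\lfloor(1+\eta)^j\rfloor):j\ge0\}$ in parallel}
\STATE $X_f\leftarrow1$ for all $f\in F$, and $Y_i\leftarrow1$ for all $i\in D$;
\FOR{$T$ iterations}
\STATE $x\leftarrow sX/\sum_fX_f$, \ $y\leftarrow\theta Y/\sum_iY_i$, \ $M\leftarrow\{i:y_i>\eta\}$;
\STATE $(S,w)\leftarrow\textsc{Flatten}(\textsc{Sample}(x),s)$;
\IF{$\mu(S)\le\beta\theta$}
\STATE record $S$;
\ELSE
\STATE let $w'$ be $w$ restricted to the conflicts with no owner in $M$;
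\IF{$|w'|\ge\eta|w|$}
\STATE $g_f\leftarrow w'[f]/|w'|$, \ $h_i\leftarrow w'[i]/|w'|$, \ $b\leftarrow1$; \hfill(first kind)
\ELSE
\STATE $g_f\leftarrow w[f]/|w|$, \ $h_i\leftarrow0$, \ $b\leftarrow p$; \hfill(second kind)
\ENDIF
\IF{$(g,h,b)$ is usable}
\STATE update $X_f\leftarrow X_f(1+\eta sg_f/B)$ and $Y_i\leftarrow Y_i(1+\eta\theta h_i/B)$ for all $f,i$;
\ENDIF
\ENDIF
\ENDFOR
\ENDFOR
\RETURN a smallest recorded set;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $\mu\in\{\icr,\rs\}$, $\beta>1$ and $\varepsilon>0$, and let $n$ be sufficiently large. For every dataset and every tolerance $\theta$ with $\mu(F)\le\theta\le n$, Algorithm~\ref{alg:main} returns a set $S$ with $\mu(S)\le\beta\theta$. With probability at least $1-2^{-\lambda}$,
\[
|S|\le(\alpha(\beta)+\varepsilon)\ln n\cdot\opt .
\]
The algorithm is a randomized Boolean circuit of size $kn(\lambda+\log kn)^{O(1)}$ and depth $(\lambda+\log kn)^{O(1)}$.
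\end{theorem}

\begin{proof}
Every recorded set satisfies $\mu(S)\le\beta\theta$. If $\opt=0$, the empty set is returned. Otherwise, some guess satisfies $\opt\le s\le(1+\eta)\opt$, and we consider this guess. Fix an optimal set $S^*$, and a set $Z^*$ attaining~\eqref{eq:cover} for $S^*$. Then $|S^*|\le s$ and $|Z^*|\le\theta$.

\emph{Every cut is valid.} When a cut is formed, we have $\mu(S)>\beta\theta$. Lemma~\ref{lem:flatten} and the definition of $p$ give
\begin{equation}\label{eq:theta}
\theta<(1-p)|w| .
\end{equation}
In particular, $|w|>0$. We claim that
\begin{equation}\label{eq:valid}
\sum_{f\in S^*}g_f+\sum_{i\in Z^*}h_i\ge b .
\end{equation}
For the first kind, this holds because every conflict is separated by $S^*$ or has an owner in $Z^*$. For the second kind, $w$ is pointwise at most some $w^{S_1}$. By Lemma~\ref{lem:weight}(b) and~\eqref{eq:theta}, the set $S^*$ separates weight at least $|w|-\theta\ge p|w|$. This proves~\eqref{eq:valid}.

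\emph{There are at most $J$ updates.} Define
\[
\Phi=\ln\sum_fX_f+\ln\sum_iY_i,\qquad
\Gamma=\frac1s\sum_{f\in S^*}\ln X_f+\frac1\theta\sum_{i\in Z^*}\ln Y_i ,
\]
omitting the last term when $\theta=0$. All $X_f$ and $Y_i$ are at least $1$, so $\Gamma\le\Phi$. Initially, $\Phi-\Gamma=\ln(kn)\le L$.

By~\eqref{eq:usable} and $\ln(1+z)\le z$, an update raises $\Phi$ by at most $\eta(b-2\eta)/B$. For $z\in[0,1]$ we have $\ln(1+\eta z)\ge\eta(1-\eta)z$. By~\eqref{eq:usable} and~\eqref{eq:valid}, the update therefore raises $\Gamma$ by at least $\eta(1-\eta)b/B\ge\eta(b-\eta)/B$. Each update lowers $\Phi-\Gamma$ by at least $\eta^2/B$, so there are at most $J$ updates.

\emph{A good iteration records or updates.} Call an iteration \emph{good} if the probabilistic conclusions of Lemmas~\ref{lem:sample} and~\ref{lem:flatten} hold in it. Since $|M|\le\theta/\eta$, an iteration is good with probability at least $1/2$, conditioned on any history. Suppose that a good iteration forms a cut. We verify~\eqref{eq:usable}.

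For either kind of cut, Lemmas~\ref{lem:weight}(a) and~\ref{lem:flatten} and inequality~\eqref{eq:theta} give
\[
sg_f\le\frac{s\,w[f]}{\eta|w|}\le B,\qquad
\theta h_i\le\frac{\theta(1+H(n))}{\eta|w|}\le\frac{1+H(n)}{\eta}\le B .
\]
No conflict of positive weight is separated by the sample, so each has length at most $2\xi<1-8\eta$.

For the first kind, the sum in~\eqref{eq:usable} is the $w'$-average of $x(e)+\sum_{i\text{ owns }e}y_i$. No owner lies in $M$, so this average is at most $2\xi+2\eta\le1-2\eta$.

For the second kind, the sum is the $w$-average of $x(e)$. By Lemma~\ref{lem:sample}(c), the conflicts longer than $\xi$ have total weight at most $|w'|+\eta\theta\le2\eta|w|$. Their lengths are below $1$, so the average is at most $\xi+2\eta=p-2\eta$. In both cases the cut is usable.

\emph{Size of the output.} The number of good iterations stochastically dominates a binomial variable with parameters $T$ and $1/2$. By Hoeffding's inequality, it exceeds $T/8\ge J$ except with probability $e^{-9T/32}\le2^{-\lambda}$. In that event some good iteration makes no update, and so it records its set. That set has at most
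\[
(1+\eta)\Lambda s+s\le\Bigl(\frac{(1+\eta)^3}{\xi}\ln n+O(1)\Bigr)\opt
\]
features. The required bound follows from~\eqref{eq:eta} for large $n$.

\emph{Size and depth of the circuit.} We represent $w=w^{S_1}/S$ by the indicator vectors of $S_1$ and $S$, and first compute the cell labels of both sets. Apply Lemma~\ref{lem:sum} with the labels of $S_1$ as group keys and the classes as order keys. Each row $i$ obtains the size $a(i)$ of its class within its cell, and hence the key $\kappa_i=(-a(i),C(i))$. Its partners are the rows $j$ of its cell with $\kappa_j<\kappa_i$ in the case of $\icr$, or with $\kappa_j\ne\kappa_i$ in the case of $\rs$. A second application gives all $|P_i(S_1)|$. From these we obtain $\mu(S_1)$ and the integers $\omega_i=\lfloor K/|P_i(S_1)|\rfloor$, where $\omega_i=0$ for a row without partners.

Now use the labels of $S$ as group keys and the $\kappa_i$ as order keys. Summing the values $1$ and multiplying by $\omega_i$ gives $K$ times the weight leaving row $i$. Summing the values $\omega_j$ gives $K$ times the weight entering it. This yields $|w|$ and all $w[i]$. Appending $f(i)$ to the group key yields $|w/\{f\}|$, and thus $w[f]=|w|-|w/\{f\}|$. These are $k$ parallel applications of Lemma~\ref{lem:sum} to records of $O(\log n)$ bits. For $w'$, we set $\omega_i=0$ on $M$, and in the case of $\icr$ we also replace the values $1$ by $0$ on $M$. All these statistics cost size $knL^{O(1)}$ and depth $L^{O(1)}$.

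The random orders of $F$ are part of the wiring, and the first heavy features in such an order are found by prefix sums. In an update, all multipliers have a common denominator of $O(L)$ bits. Dropping it does not change $x$ or $y$, so $X$ and $Y$ can be stored exactly as integers of $O(TL)$ bits. Every test is then an integer comparison after clearing denominators. Finally, there are $O(L)$ guesses, each with $O(TR_1R_2)=(\lambda+L)^{O(1)}$ consecutive steps. The stated bounds follow.
\end{proof}

\begin{corollary}
Given an IND-CPA secure leveled FHE scheme with security parameter $\lambda$, the guarantee of Theorem~\ref{thm:upper} is achieved, up to the decryption error of the scheme, by a fully outsourced protocol with total work $kn(\lambda+\log kn)^{O(1)}$. The analyst's views for any two inputs of the same dimensions are computationally indistinguishable.
\end{corollary}
\begin{proof}
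The owner encrypts the input, the analyst evaluates the circuit, and the owner decrypts the $k$ output bits. The analyst sees only the public keys, the ciphertexts and its own random choices.
\end{proof}

\section{Hardness Results}

We now show that $\alpha(\beta)$ is best possible. The parameters of this section are independent of those in Section~4.

\subsection{Label Cover and Avoiding Families}

A \emph{label cover} instance consists of a bipartite multigraph with sides $U$ and $V$, a probability distribution that is positive on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\varphi$ satisfies $e=(u,v)$ if $\pi_e(\varphi(u))=\varphi(v)$. The \emph{value} of the instance is the largest probability with which a labeling satisfies a random edge.

We use the following theorem of Dinur and Steurer~\cite[Corollary~1.4]{DS14}. For every constant $c$, on instances with $N$ equally likely edges and $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$. (Any edge weights can be rounded and replaced by parallel edges.) We add an expansion property by hiding each left vertex among random ones, an idea that goes back to Feige and Kilian~\cite{FK00}.

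\begin{lemma}\label{lem:lc}
For every fixed $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-3}$ on instances with the following properties. The graph and the alphabet have size $N^{O(1)}$, and $|U|\ge N$. Each endpoint of a random edge $(u,v)$ is uniformly distributed. For every $U_0\subseteq U$ with $|U_0|\ge\delta|U|$, all but a $\delta$ fraction of the vertices $v$ satisfy $\Pr[u\in U_0\mid v]\ge\delta/2$.
\end{lemma}
\begin{proof}
Take $c=3$. Replace each vertex by as many copies as its degree. A new edge is drawn by drawing an old edge and independent uniform copies of its endpoints. Both sides now have $N$ vertices, and both endpoints are uniform. The value is unchanged, since a labeling of the copies induces a labeling of the old vertices by choosing a random copy of each.

Next let $t=\lceil\delta^{-3}\rceil$, and replace the left side by its $t$-th power, with $t$-tuples as labels. To draw an edge, draw a previous edge $(u,v)$ and a uniform position $j\in\{1,\dots,t\}$. Put $u$ in position $j$ and fill the other positions independently and uniformly. The constraint applies the previous map to the $j$-th label. Value $1$ is preserved. The value cannot increase, because fixing $j$ and the other positions turns a new labeling into a previous one.

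Let $U_0$ have density $\nu\ge\delta$ in the new left side, and put $\psi_j(u)=\Pr[U_0\mid\text{position }j\text{ holds }u]-\nu$. These are the orthogonal projections of the centered indicator of $U_0$ onto mutually orthogonal subspaces. Hence $\sum_j\E\psi_j^2\le\nu(1-\nu)\le1/4$. Moreover, $\Pr[U_0\mid v]-\nu=\E[\psi_j(u)\mid v]$, whose mean square is at most $1/(4t)$ by Jensen's inequality. By Chebyshev's inequality, its absolute value exceeds $\delta/2$ for at most a fraction $1/(t\delta^2)\le\delta$ of the vertices $v$.
\end{proof}

The next lemma is the construction of anti-universal sets by Naor, Schulman and Srinivasan~\cite{NSS95}. We include a proof for the parameters that we need. Write $[q]=\{1,\dots,q\}$.

\begin{lemma}\label{lem:avoid}
Fix $q\ge3$. In time $|\Sigma|^{O(1)}2^{O(\ell)}$ one can construct a family $\mathcal X$ of at most $|\Sigma|^{O(1)}e^{\ell/(q-1)+o(\ell)}$ maps $\Sigma\to[q]$ with the following property. For every $P\subseteq\Sigma$ with $|P|\le\ell$ and every $\psi:P\to[q]$, some $\chi\in\mathcal X$ differs from $\psi$ at every point of $P$.
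\end{lemma}
\begin{proof}
Let $h=\lceil\sqrt\ell\rceil$. First consider the domain $[\ell^2]$ and patterns $(P,\psi)$ with $|P|\le h$. There are at most $(q\ell^2+1)^h$ patterns. A random map avoids each with probability at least $(1-1/q)^h\ge e^{-h/(q-1)}$. By conditional expectations, we can repeatedly find a map that avoids this fraction of the remaining patterns. This gives a family $\mathcal X_0$ of size $e^{h/(q-1)}\ell^{O(1)}$ that handles all of them.

A member of $\mathcal X$ is specified by a hash function $\Sigma\to[\ell^2]$ from a universal family of polynomial size, a division of $[\ell^2]$ into $h$ intervals, and a member of $\mathcal X_0$ to be used on each interval. Given $P$, some hash function is injective on $P$, and some division places at most $h$ of its images in each interval. The required map therefore exists. The number of choices is at most $(|\Sigma|\ell)^{O(1)}(\ell^2+1)^h|\mathcal X_0|^h$, and $h^2=\ell+O(\sqrt\ell)$.
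\end{proof}

\subsection{Blocks Restricted to Random Labels}

Fix $\delta\in(0,1/6)$, an integer $q\ge3$, and a fraction $\gamma=a/r\in(0,1)$ with $r$ prime. Take an instance from Lemma~\ref{lem:lc}. Let $\ell=\lceil c_1\ln N\rceil$ for a constant $c_1$ chosen later, and take $\mathcal X$ from Lemma~\ref{lem:avoid}.

Embed $\Sigma$ in $\mathbb F_r^d$ with $d=\lceil\log_r|\Sigma|\rceil$. Every affine function $\mathbb F_r^d\to\mathbb F_r$ defines a set $A$, consisting of the labels that it maps into $\{0,\dots,a-1\}$. Let $\mathcal A$ be the resulting indexed family of $O(|\Sigma|)$ sets. For uniform $A\in\mathcal A$, the events $\sigma\in A$ have probability $\gamma$ and are pairwise independent.

The \emph{main features} are the pairs $(u,\sigma)\in U\times\Sigma$. For $v\in V$ and $A\subseteq\Sigma$, the \emph{block} $\mathcal R(v,A)$ has one row for each $\chi\in\mathcal X$ and each $q$-tuple of edges $e_j=(u_j,v)$, $j\in[q]$. This row has value $1$ in feature $(u,\sigma)$ if, for some $j$,
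\[
u=u_j,\qquad\pi_{e_j}(\sigma)\in A,\qquad\chi(\pi_{e_j}(\sigma))=j .
\]
Otherwise it has value $0$. A set $S$ of main features \emph{covers} the block if every row of the block has a $1$ in some feature of $S$. Put
\[
s_1=\frac{(1-2\delta)\,\ell\,|U|}{\gamma q}.
\]

\begin{lemma}\label{lem:block}
The following statements hold for sufficiently large $N$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi$ satisfies every edge, and let $S_\varphi=\{(u,\varphi(u)):u\in U\}$. If $\varphi(v)\in A$, then $S_\varphi$ covers $\mathcal R(v,A)$. If $\varphi(v)\notin A$, then every row of $\mathcal R(v,A)$ is zero on $S_\varphi$.
\item[(b)] Suppose that the value is at most $(\log N)^{-3}$. Then a set of at most $s_1$ main features covers $\mathcal R(v,A)$ for at most a $3\delta$ fraction of the pairs $(v,A)\in V\times\mathcal A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every edge at $v$ maps the selected label of its left endpoint to $\varphi(v)$. If $\varphi(v)\in A$, the index $j=\chi(\varphi(v))$ provides a $1$. Otherwise no index does.

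(b) Let $S$ be the set, $S_u=\{\sigma:(u,\sigma)\in S\}$, and
\[
m=\frac{(1-\delta)\ell}{\gamma q},\qquad U_0=\{u:|S_u|\le m\}.
\]
By Markov's inequality, the complement of $U_0$ has density at most $(1-2\delta)/(1-\delta)\le1-\delta$.

Draw two edges $e=(u,v)$ and $e'=(u',v)$ independently, conditioned on $v$. Let $\zeta(v)$ be the probability that $u,u'\in U_0$ and $\pi_e(S_u)\cap\pi_{e'}(S_{u'})\ne\emptyset$. Consider the following random labeling. Each $u$ takes a uniform member of $S_u$. Each $v$ independently draws an edge $e'=(u',v)$ and a uniform member of $S_{u'}$, and takes its image under $\pi_{e'}$. Undefined choices are arbitrary. This labeling satisfies a random edge with probability at least $\E\zeta(v)/m^2$. Hence $\E\zeta(v)\le m^2(\log N)^{-3}=o(1)$.

Together with Lemma~\ref{lem:lc}, this shows that all but a $2\delta$ fraction of the vertices $v$ satisfy
\[
\Pr[u\in U_0\mid v]\ge\delta/2\qquad\text{and}\qquad q^2\zeta(v)<(\delta/2)^q .
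\]
Fix such a $v$. With positive probability, $q$ independent edges $e_j=(u_j,v)$ have all $u_j$ in $U_0$ and have pairwise disjoint sets $P_j=\pi_{e_j}(S_{u_j})$. Fix such edges, and let $P=\bigcup_jP_j$. Then $\gamma|P|\le\gamma qm=(1-\delta)\ell$.

By pairwise independence, $|P\cap A|$ has mean at most $(1-\delta)\ell$ and variance at most $\ell$. It exceeds $\ell$ with probability at most $1/(\delta^2\ell)\le\delta$. Suppose that it does not. Define $\psi(\tau)=j$ for $\tau\in P_j\cap A$, and take $\chi\in\mathcal X$ that differs from $\psi$ throughout $P\cap A$. The row indexed by $\chi$ and $(e_1,\dots,e_q)$ is zero on $S$, so the block is not covered.
\end{proof}

\subsection{Optimality of the Ratio}

\begin{theorem}\label{thm:lower}
Fix $\mu\in\{\icr,\rs\}$, $\beta>1$ and $\varepsilon>0$. Given a dataset with binary features and two classes, and integers $s$ and $\theta$, it is NP-hard to distinguish the following cases.
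\begin{itemize}
\item[] {\sc Yes}: some set of at most $s$ features has $\mu(S)\le\theta$.
\item[] {\sc No}: every set of at most $(\alpha(\beta)-\varepsilon)s\ln n$ features has $\mu(S)>\beta\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
We give one dataset for each term of $\alpha(\beta)$. Both consist of $G=|V||\mathcal A|$ groups of rows, indexed by the pairs $(v,A)$. Besides the main features, there are $\lceil\log G\rceil$ \emph{tag features} that spell out the index of the group. Let $s=|U|+\lceil\log G\rceil=(1+o(1))|U|$. When the value is $1$, our solution will be $S_\varphi$ together with the tags.

Let $z$ be the largest size of a block. Every group will have $O(z/\delta)$ rows. By Lemma~\ref{lem:avoid},
\[
\ln n\le c_0\ln N+\frac{\ell}{q-1}+o(\ell),
\]
where $c_0$ does not depend on $c_1$. Choose $c_1$ so large that $\ln n\le\ell/(q-2)$ for large $N$. The construction takes polynomial time, and $s_1\ge(1-2\delta)(1-2/q)\gamma^{-1}|U|\ln n$. For a given $\gamma$, we can therefore choose $\delta$ small and $q$ large, and then $c_1$, so that
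\begin{equation}\label{eq:gap}
s_1\ge(1/\gamma-\varepsilon/2)\,s\ln n .
\end{equation}

\emph{The term $\beta/(\beta-1)$.} Choose $\gamma>1-1/\beta$ with $1/\gamma\ge\beta/(\beta-1)-\varepsilon/2$. Since $\beta(1-\gamma)<1$, we may also require
\begin{equation}\label{eq:delta}
\beta(1-\gamma)(1+\delta)<1-3\delta .
\end{equation}
Group $(v,A)$ contains the block $\mathcal R(v,A)$, with class $1$. It also contains $z_0$ \emph{anchor} rows of class $0$ that are zero on all main features. For $\icr$, let $z_0=1$ and $\theta=(1-\gamma)G$. For $\rs$, let $z_0=\lceil z/\delta\rceil$ and $\theta=(1-\gamma)G(z_0+z)$. In both cases $\theta$ is an integer and $\theta\le(1-\gamma)(1+\delta)Gz_0$.

Suppose that the value is $1$. Exactly $\gamma G$ groups satisfy $\varphi(v)\in A$, and by Lemma~\ref{lem:block}(a) they contain no mixed cell of our solution. Each other group contributes at most $1$ to $\icr$ and at most $z_0+z$ to $\rs$. This is the {\sc Yes} case.

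Suppose that the value is at most $(\log N)^{-3}$, and let $|S|\le s_1$. Add all tags to $S$, which does not increase $\mu$. By Lemma~\ref{lem:block}(b), at least $(1-3\delta)G$ groups have a row of class $1$ in the cell of their anchors. Each contributes at least $z_0$. By~\eqref{eq:delta}, we obtain $\mu(S)\ge(1-3\delta)Gz_0>\beta\theta$. By~\eqref{eq:gap}, this is the {\sc No} case with the constant $\beta/(\beta-1)-\varepsilon$.

\emph{The term $2$.} Let $\gamma=1/2$ and $\theta=0$. Group $(v,A)$ contains $\mathcal R(v,A)$ with class $1$ and $\mathcal R(v,\Sigma\setminus A)$ with class $0$.

If the value is $1$, then in every group $S_\varphi$ covers one block and is zero on the other. Our solution is therefore consistent.

Suppose that the value is at most $(\log N)^{-3}$, and let $|S|\le s_1$. Complementation permutes $\mathcal A$. By Lemma~\ref{lem:block}(b), the main features of $S$ cover neither block in at least $(1-6\delta)G>0$ groups. Such a group contains two rows of different classes that agree on $S$, so $\mu(S)>0=\beta\theta$. By~\eqref{eq:gap}, this is the {\sc No} case with the constant $2-\varepsilon$.
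\end{proof}

The size and the inconsistency of a proposed set can be checked in polynomial time. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm improves the constant $\alpha(\beta)$ in Theorem~\ref{thm:upper}, with or without encryption.

The first construction also applies to chance-constrained set cover, in which all elements of all but a given fraction of the scenarios must be covered. Regard the rows of the blocks as elements, the main features as sets, and the blocks as equally likely scenarios. By Lemma~\ref{lem:block}, if the risk may grow by a factor $\beta$, the cost ratio $(\frac{\beta}{\beta-1}-\varepsilon)\ln n$ is NP-hard to achieve. This matches the scaling technique of~\cite{Swamy11,XA20} followed by greedy rounding.

\section{Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the approximation threshold of feature selection for the inconsistency rate and the rough set measure, at every fixed error factor $\beta>1$. Requiring full outsourcing, nearly linear work and polylogarithmic depth does not change this threshold. The algorithm also covers the multi-valued data that~\cite{WIS25} left for future work. Since it is an ordinary Boolean circuit, it can be evaluated on the pooled data of several owners with multi-key FHE~\cite{LTV12}.

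The results have several limitations. They are asymptotic, and we have not implemented the circuit. Its polylogarithmic factor is considerably larger than the $\log^3n$ of~\cite{WIS25}. The selected set need not be minimal under inclusion. The guarantee concerns the given table, and does not bound the error on new samples. Encryption hides the data, but it does not certify that the analyst evaluated the intended circuit.

Two questions remain open. One is whether the optimal ratio can be reached with a logarithmic overhead small enough for practical use. The other is to find the corresponding trade-off for conditional entropy, which has no evident covering description of the form~\eqref{eq:cover}.

\end{document}
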